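# The Approximability of Boolean Exemplar Selection: An Exact Relaxation Gap and a Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Askari, Ramchandran and El Ghaoui pose exemplar selection as a boolean program: pay $\lambda$ per exemplar, plus the cost of reconstructing the whole data set from the exemplars by ridge regression with weight $\rho^2$. We determine how well this program can be solved, with no assumption on the data. The answer depends only on $\kappa=\lambda/\rho^2$. First, the integrality gap of the reverse Huber relaxation is exactly $s^2/(2s-1)$, where $s>1$ solves $s-1/s=\sqrt\kappa$, and it is attained by a data set with one point. This gap grows like $\sqrt\kappa/2$. Second, polynomial-time algorithms can do better than the gap. Unless P = NP, the best achievable ratio is $1+\Theta(\min\{\kappa,\kappa^{1/3}\})$, with absolute constants, for every $\kappa>0$. Our upper bounds are attained by a deterministic, kernelizable greedy algorithm with quadratic cost per iteration. In contrast, the group lasso relaxation has an unbounded gap at every $\kappa$.

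## 1 Introduction

### 1.1 Overview

A common way to summarize a data set is to keep a few points from which all the others can be linearly reconstructed. Choosing these exemplars is a combinatorial problem. In practice it is replaced by a convex program with a group lasso penalty [9, 10].

Cheng et al. [5] made the combinatorial objective explicit. They relaxed it to a reverse Huber program, relaxed that further to the group lasso, and designed a fast greedy method for the result, Frank-Wolfe Sparse Representation (FWSR). Their theorem concerns convergence on the last of these programs. It does not say how much the relaxations lose, how good the exemplars are, or what any efficient method could achieve. We answer these three questions for their boolean objective.

### 1.2 Paper contribution

For $\kappa=\lambda/\rho^2$, define

$$\Gamma(\kappa)=\frac{s^2}{2s-1},\qquad s=\frac{\sqrt\kappa+\sqrt{\kappa+4}}2 .$$

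For example, $\Gamma(1)\approx1.17$, $\Gamma(10)\approx2.02$ and $\Gamma(100)\approx5.31$. Our results are as follows.

1. The integrality gap of the reverse Huber relaxation, over data sets of every size, dimension and scale, is exactly $\Gamma(\kappa)$ (Theorem 1).
2. Any ratio above $1+\min\{\kappa/4,\ 2\kappa^{1/3}\}$ is achievable in polynomial time (Theorem 2).
3. For every fixed $\kappa$, achieving the ratio $1+\min\{\kappa/1000,\ \kappa^{1/3}/16\}$ is NP-hard (Theorem 3).
4. A greedy algorithm that uses the row scores of FWSR attains the upper bounds. For fixed $\kappa$, its iteration count is linear, up to a logarithm, in the optimal cost divided by $\lambda$ (Theorem 4).

We also show that neither the group lasso bound nor the output of FWSR has a guarantee of this kind (Proposition 1).

## 2 Related Literature

Self-representation with a row-sparsity penalty goes back to [9, 10]. With a cardinality constraint in place of the price $\lambda$, the boolean objective is the transductive experimental design problem of [22]. Without the ridge term it becomes column subset selection, which is NP-complete [19] and is approximated by volume sampling [7].

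The reverse Huber relaxation of sparse ridge regression was studied in [18], which gives conditions for exactness. For a single response, [1] bounds its gap additively by $\lambda(r+1)$, where $r$ is the rank of the design. Recent approximation algorithms [21] also exploit low rank. For general responses, no multiplicative bound in terms of $\kappa$ exists (Remark 1).

In Bayesian experimental design, the closest work to our upper bounds is [6], which builds on [17]. It rounds the same relaxation with a regularized determinantal point process, and obtains ratio $1+\varepsilon$ when the budget is large compared with the effective dimension. Our Lemma 1 is a derandomized form of that rounding. What is new is the transformation of the weights before rounding, and its analysis. For small budgets, the standard relaxation of regularized A-optimal design can have an unbounded gap [15]. Guarantees for greedy selection [4, 16] and for cost-penalized variance reduction [8] depend on the data, through quantities such as the largest leverage score or a weak submodularity parameter. We know of no earlier data-independent ratio for the problem of [5].

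Sparse regression with an arbitrary response and no ridge term is hard to approximate [11]. This does not locate the threshold here, because every candidate exemplar must itself be reconstructed, and that cost dilutes any gap. Our reduction uses the Smooth Label Cover method of [12], in the form given in [3]. Lemma 3 is a scale-invariant version of their decoding argument.

Our algorithm uses coordinate steps of the kind that is classical in optimal design [2, 20]. We count truncated steps as in [13, 14].

## 3 Problem Formulation

### 3.1 Notation

The data points $a_1,\dots,a_n$ are the columns of a nonzero matrix $A\in\mathbb R^{d\times n}$. The Gram matrix $K=A^\top A$ has eigenvalues $\mu_1\ge\dots\ge\mu_n$. It may be replaced by any kernel matrix. We write $X^{(i)}$ for row $i$ of $X$, and we identify a set $S\subseteq[n]$ with its indicator vector. Inequalities between vectors are entrywise.

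### 3.2 Objective

#### 3.2.1 Boolean Selection Problem

For $\lambda,\rho>0$, the problem of [5] is

$$\min_{u\in\{0,1\}^n}\ \lambda\mathbf 1^\top u+\min_X\ \|A\operatorname{diag}(u)X-A\|_F^2+\rho^2\|X\|_F^2. \tag{1}$$

Dividing $A$ by $\rho$ and the objective by $\rho^2$ changes no ratios. From now on we therefore take $\rho=1$ and $\lambda=\kappa$. For $u\in[0,1]^n$, put

$$C_u=(I+A\operatorname{diag}(u)A^\top)^{-1},\qquad \Sigma_u=A^\top C_uA,\qquad \psi(u)=\kappa\mathbf 1^\top u+\operatorname{tr}\Sigma_u .$$

The optimal ridge cost of representing a vector $a$ by the points in $S$ is $a^\top C_Sa$. Hence the cost of $S$ in (1) is $\psi(S)$, and the optimal value is $\phi^*=\min_S\psi(S)$.

The matrix $\Sigma_S$ is also the posterior covariance of a Gaussian process with kernel $K$ after noisy observations on $S$. Our results therefore apply to sensor placement with a price per sensor and total posterior variance as the loss.

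#### 3.2.2 Convex Relaxation

The reverse Huber penalty of a row $x$ is $\min_{0\le t\le1}(\kappa t+\|x\|^2/t)$. Using it in (1) and minimizing over $X$ first gives the value

$$\psi^*=\min_{u\in[0,1]^n}\psi(u)\le\phi^*.$$

The group lasso relaxation drops the constraint $t\le1$. Its value is

$$\psi_{\rm GL}=\min_X\ \|AX-A\|_F^2+2\sqrt\kappa\sum_i\|X^{(i)}\|_2\le\psi^*.$$

We also use a spectral bound. A reconstruction from $S$ has rank at most $|S|$, so the Eckart–Young theorem gives $\psi(S)\ge\kappa|S|+\sum_{j>|S|}\mu_j$. Thus

$$\psi_{\rm PCA}:=\sum_j\min\{\kappa,\mu_j\}\le\phi^*. \tag{2}$$

## 4 Contributions

### 4.1 Algorithm Description

The algorithm minimizes $\psi$ greedily, transforms the resulting weights, and rounds them.

#### 4.1.1 Gradient Calculation

We maintain $\Sigma_u$, starting from $\Sigma_0=K$. Let $\ell_i=(\Sigma_u)_{ii}$ and $g_i=\|\Sigma_ue_i\|^2$, so that $\ell_i\le\sqrt{g_i}$. For a feasible change $\tau$ of coordinate $i$, the Sherman–Morrison formula gives

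$$\Sigma_{u+\tau e_i}=\Sigma_u-\frac{\tau\,\Sigma_ue_ie_i^\top\Sigma_u}{1+\tau\ell_i},\qquad \psi(u+\tau e_i)=\psi(u)+\kappa\tau-\frac{\tau g_i}{1+\tau\ell_i}. \tag{3}$$

In particular, $\partial_i\psi=\kappa-g_i$. At the optimal $X$ for the weights $u$, the gradient $2(KX-K)$ used by FWSR equals $-2\Sigma_u$. Ranking points by $g_i$ is thus the selection rule of FWSR.

#### 4.1.2 Step Size Calculation

Define the feasible slope $\sigma_i=|g_i-\kappa|$ if $g_i>\kappa$ and $u_i<1$, or if $g_i<\kappa$ and $u_i>0$. Otherwise let $\sigma_i=0$. By (3), exact line search in coordinate $i$ moves $u_i$ by $(\sqrt{g_i/\kappa}-1)/\ell_i$ and clips the result to $[0,1]$. We have $\ell_i=0$ only when $a_i=0$, and such a point is never chosen.

#### 4.1.3 Rounding

Let $w(t)=1+\kappa t(1-t)$, and define

$$\Phi(p)=\kappa\mathbf 1^\top p+\sum_iw(p_i)(\Sigma_p)_{ii}.$$

This function agrees with $\psi$ on $\{0,1\}^n$. The procedure **Round**$(p)$ visits the fractional coordinates of $p$ in turn. It sets each to 0 or 1, whichever gives the smaller $\Phi$.

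Before rounding, we apply one of two maps to every coordinate. With $m=s^2-1$, $q=1/m$ and $\Gamma=\Gamma(\kappa)$, the first is

$$F(t)=\frac{m-q\,\xi(t)^2}{\kappa+\xi(t)^2},\qquad \xi(t)=\frac{\sqrt{\min\{w(t),\Gamma\}}}{q+t}.$$

The second, used when $\kappa\ge1$, is

$$G(t)=\begin{cases}1,&t\ge\theta,\\ \theta t,&t<\theta,\end{cases}\qquad\theta=\kappa^{-1/3}.$$

Both maps send $[0,1]$ into itself and fix 0. For $F$ this is shown in Appendix A.

> **Algorithm 1.** Input: $K$, $\kappa>0$, $\varepsilon\in(0,1]$.
>
> 1. If $\operatorname{tr}K\le\kappa$, return $\emptyset$. Otherwise set $u=0$.
> 2. While some $i$ with $u_i=0$ has $g_i>4\kappa(1+\kappa)$: among these, take the $i$ with the largest $g_i$ and set $u_i=1$.
> 3. While $\max_i\sigma_i>\varepsilon\kappa/3$: perform exact line search in a coordinate maximizing $\sigma_i$.
> 4. Compute **Round**$(F(u))$ and, if $\kappa\ge1$, **Round**$(G(u))$. Return the cheaper set.

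### 4.2 Approximation Guarantees

**Theorem 1 (exact gap).** *For every $A$ and every $u\in[0,1]^n$, the set $S=\mathbf{Round}(F(u))$ satisfies $\psi(S)\le\Gamma(\kappa)\psi(u)$. Moreover,*

$$\max_A\ \frac{\phi^*}{\psi^*}=\Gamma(\kappa),$$

*and the maximum is attained with $n=d=1$.*

**Theorem 2 (beyond the gap).** *If $\kappa\ge1$, then for every $A$ and every $u\in[0,1]^n$, the set $S=\mathbf{Round}(G(u))$ satisfies*

$$\psi(S)\le\kappa^{1/3}\big(\psi(u)+\psi_{\rm PCA}\big).$$

*For all $\kappa,\varepsilon>0$, problem (1) can be approximated in deterministic polynomial time within $(1+\varepsilon)\big(1+\min\{\kappa/4,\,2\kappa^{1/3}\}\big)$.*

**Theorem 3 (matching hardness).** *For every fixed rational $\kappa>0$, it is NP-hard to approximate $\phi^*$, given a rational matrix $A$, within*

$$1+\min\{\kappa/1000,\ \kappa^{1/3}/16\}.$$

Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

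**Remark 1.** Self-representation is essential. Suppose one candidate of squared norm $x\ge1$ is used to fit a separate, parallel response of squared norm $\kappa$. The boolean value is $\kappa$, while the weight $x^{-1/2}$ gives a relaxed value of at most $2\kappa/\sqrt x$. In (1), a long candidate must also be reconstructed, which rules out this example.

**Remark 2.** Theorem 2 shows that $\max\{\psi^*,\psi_{\rm PCA}\}$ is within a factor $2\kappa^{1/3}$ of $\phi^*$ when $\kappa\ge1$. By Theorem 3, no lower bound computable in polynomial time improves on this order unless P = NP.

**Remark 3.** The exponent $1/3$ comes from balancing three costs. For large $\kappa$, our hard instances have candidates of squared norm about $L$, and a good solution uses a hidden fraction $1/R$ of them. Per candidate, this solution pays about $\kappa/R$ for exemplars, $\kappa/R$ to reconstruct a target, and $L$ to reconstruct the candidates themselves. If there is no hidden solution, the sum of the first two costs grows by a factor of order $\min\{\sqrt L,R\}$. The best choice is $R\approx\sqrt L\approx\kappa^{1/3}$.

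### 4.3 Computational & Space Complexity

Let $k=\phi^*/\kappa$, which is at least the size of any optimal set. Let $\Lambda=\ln(e\operatorname{tr}K/\phi^*)\ge1$. The algorithm needs neither quantity.

**Theorem 4.** *Algorithm 1 returns a set of cost at most $(1+\varepsilon)\Gamma(\kappa)\psi^*$. If $\kappa\ge1$, the cost is also at most $(2+\varepsilon)\kappa^{1/3}\phi^*$. Including rounding, it performs*

$$O\Big((1+\kappa)^{3/2}k\Lambda+(1+\kappa)^{1/2}k/\varepsilon\Big)$$

*iterations. Each takes $O(n^2)$ arithmetic operations, and the memory use is $O(n^2)$.*

The proof is in Appendix C. Forming $K$ costs $O(n^2d)$ once. The preprocessing cost, the cost per iteration and the total memory are therefore of the same order as for FWSR.

## 5 Comparison with the Group Lasso

The passage from the reverse Huber penalty to the group lasso loses every guarantee in terms of $\kappa$.

**Proposition 1.** *Fix $\kappa>0$.*

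*(a) There are centered one-dimensional data sets with $\phi^*/\psi_{\rm GL}=\Omega(n^{1/4})$.*

*(b) There are centered one-dimensional data sets on which FWSR, without the translation penalty, returns a set of cost $\Omega(\sqrt n)\,\phi^*$. This holds for every radius and every requested number of exemplars.*

*Proof.* For even $n$, take the two points $\pm1$ and $n-2$ points $\pm\tau$, half of each sign, with $0<\tau<1$. Let $W=\|A\|_F^2$. Then $\psi(S)\ge\kappa|S|+W/(3+|S|\tau^2)$.

(a) Take $\tau^2=n^{-1/2}$, so that $W=\Theta(\sqrt n)$. Sets with $|S|\le\sqrt n$ cost at least $W/4$, and larger sets cost at least $\kappa\sqrt n$. Representing all the data exactly by the point $+1$ shows that $\psi_{\rm GL}\le2\sqrt{\kappa W}=O(n^{1/4})$.

(b) Take $\tau=1/2$. Row $i$ of the gradient is $2a_i(AX-A)$, so FWSR only ever selects the points $\pm1$. Its output costs at least $W/3=\Omega(n)$. Any $\lceil\sqrt n\rceil$ points cost $O(\sqrt n)$. ∎

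## 6 Conclusion

One number, $\lambda/\rho^2$, governs the worst-case difficulty of boolean exemplar selection. It determines the gap of the reverse Huber relaxation exactly, and it determines the best polynomial-time relative error up to an absolute constant. A greedy method with the per-iteration cost of FWSR attains both upper bounds. We have not found the sharp constants in the approximation threshold, and we have not optimized the dependence of the iteration count on $\kappa$.

---

# Supplementary material

## Appendix A: Proofs of Theorems 1 and 2

### A.1 Prerequisites

We use three standard properties of the matrix inverse.

- The function $\operatorname{tr}\Sigma_u$ is convex in $u$.
- If $u\ge v$, then $C_u\preceq C_v$ and $\Sigma_u\preceq\Sigma_v$.
- For $0<\theta\le1$, we have $\Sigma_{\theta u}\preceq\Sigma_u/\theta$.

Also, $\Sigma_u=K(I+\operatorname{diag}(u)K)^{-1}$ is continuous in $K\succeq0$. It equals $(K^{-1}+\operatorname{diag}(u))^{-1}$ when $K$ is invertible.

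**Lemma 1.** *For every $p\in[0,1]^n$, we have $\psi(\mathbf{Round}(p))\le\Phi(p)$.*

*Proof.* Fix $i$, and let $p^0$ and $p^1$ be $p$ with coordinate $i$ set to 0 and to 1. Put $\ell=(\Sigma_{p^0})_{ii}$ and

$$f=\frac{p_i(1+\ell)}{1+p_i\ell}\in[0,1].$$

By (3), $\Sigma_p=(1-f)\Sigma_{p^0}+f\Sigma_{p^1}$ and $(\Sigma_p)_{ii}=\ell/(1+p_i\ell)$. The second identity gives $p_i+p_i(1-p_i)(\Sigma_p)_{ii}=f$. So coordinate $i$ contributes $\kappa f+(\Sigma_p)_{ii}$ to $\Phi(p)$. Every other term is affine in $\Sigma_p$, with coefficients that do not depend on $p_i$. Hence

$$\Phi(p)=(1-f)\Phi(p^0)+f\,\Phi(p^1).$$

No step of **Round** increases $\Phi$, and at the end $\Phi=\psi$. ∎

**Lemma 2 (one data point).** *For $t\in[0,1]$,*

$$w(t)=(m-\kappa t)(q+t),\qquad m\le\Gamma\Big(\kappa t+\frac1{q+t}\Big). \tag{4}$$

*A single point of squared norm $m$ has $\phi^*/\psi^*=\Gamma$. Moreover, $1<\Gamma\le1+\kappa/4$.*

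*Proof.* We have $\sqrt\kappa=s-1/s=m/s$, so $\kappa=m^2/(1+m)$ and $m-\kappa q=\kappa$. Expanding the product now gives the identity in (4).

For the single point, $\psi(t)=\kappa t+1/(q+t)$ and $\psi(0)=\psi(1)=m$. The minimum occurs where $q+t=1/\sqrt\kappa$, that is, at $t=1/(s+1)\in(0,1)$. Its value is

$$2\sqrt\kappa-\kappa q=m(2s-1)/s^2=m/\Gamma .$$

Finally, $\Gamma-1=(s-1)^2/(2s-1)>0$, and

$$\frac{\Gamma-1}\kappa=\frac{s^2}{(2s-1)(s+1)^2}\le\frac14 .\qquad∎$$

### A.2 Proof of Theorem 1

The lower bound on the gap is in Lemma 2. By Lemma 1, it remains to show that $\Phi(F(u))\le\Gamma\psi(u)$.

*The scalar step.* Fix $t\in[0,1]$, and write $r=F(t)$ and $\xi=\xi(t)$. We claim that

$$t\le r\le1,\qquad \sqrt{w(r)}=\xi(q+r),\qquad \kappa r+\xi^2(r-t)\le\Gamma\kappa t. \tag{5}$$

By (4), the function

$$x\mapsto\frac{m-\kappa x}{q+x}=\frac{w(x)}{(q+x)^2}$$

is strictly decreasing on $[0,1]$. By the definition of $F$, the number $r$ is the unique solution of $m-\kappa r=\xi^2(q+r)$.

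If $w(t)\le\Gamma$, then $r=t$ and (5) is immediate. This case includes $t=0$.

Otherwise $\xi^2=\Gamma/(q+t)^2$. The displayed function exceeds $\xi^2$ at $t$, and equals $1/(q+1)^2<\xi^2$ at 1. So $t<r<1$ and $w(r)=\xi^2(q+r)^2$. Furthermore,

$$\kappa r+\xi^2(r-t)=m-\xi^2(q+t)=m-\frac{\Gamma}{q+t}\le\Gamma\kappa t,$$

where the last step is (4). This proves (5).

*The matrix step.* By continuity we may assume that $K$ is invertible. Let $p=F(u)$, $\xi_i=\xi(u_i)$ and $D=\operatorname{diag}(p-u)\succeq0$. Then $\Sigma_p^{-1}=\Sigma_u^{-1}+D$. By (5), $\sqrt{w(p_i)}=\xi_i(q+u_i)+\xi_iD_{ii}$. So for every $y\in\mathbb R^n$,

$$\begin{aligned}
2\sqrt{w(p_i)}\,y_i-y^\top\Sigma_p^{-1}y
&=\big[2\xi_i(q+u_i)y_i-y^\top\Sigma_u^{-1}y\big]+\big[2\xi_iD_{ii}y_i-y^\top Dy\big]\\
&\le\xi_i^2(q+u_i)^2(\Sigma_u)_{ii}+\xi_i^2D_{ii}.
\end{aligned}$$

The maximum of the left side over $y$ is $w(p_i)(\Sigma_p)_{ii}$. Also, $\xi_i^2(q+u_i)^2\le\Gamma$. Adding $\kappa p_i$ and using (5), we obtain

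$$\kappa p_i+w(p_i)(\Sigma_p)_{ii}\le\Gamma\big(\kappa u_i+(\Sigma_u)_{ii}\big).$$

Summing over $i$ completes the proof. ∎

### A.3 Proof of Theorem 2

Let $p=G(u)$. Since $\theta u\le p\le u/\theta$, we have $\psi(p)\le\psi(u)/\theta=\kappa^{1/3}\psi(u)$.

Let $r$ be $p$ with every entry equal to 1 replaced by 0. Then $r\le p$ and $r\le\theta^2\mathbf 1$, so

$$\sum_ip_i(1-p_i)(\Sigma_p)_{ii}\le\sum_ir_i(\Sigma_r)_{ii}=\operatorname{tr}(I-C_r)\le\operatorname{tr}(I-C_{\theta^2\mathbf 1})=\sum_j\frac{\theta^2\mu_j}{1+\theta^2\mu_j}.$$

Multiplying by $\kappa$ gives

$$\Phi(p)-\psi(p)\le\sum_j\min\{\kappa,\kappa^{1/3}\mu_j\}\le\kappa^{1/3}\psi_{\rm PCA}.$$

Lemma 1 now gives the first assertion.

For the second, take $u$ with $\psi(u)\le(1+\varepsilon/2)\psi^*$. Apply Theorem 1 with $\Gamma\le1+\kappa/4$. If $\kappa\ge1$, also apply the first assertion with (2), and keep the cheaper set.

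These steps take polynomial time in the bit model. The convex function $\psi$ has partial derivatives bounded by $\kappa+\|K\|_F^2$, and $\psi^*\ge\operatorname{tr}K/(1+\operatorname{tr}K)$. The ellipsoid method therefore finds a suitable rational $u$. The function $\Phi$ has a Lipschitz constant polynomial in $n$, $\kappa$ and $\|K\|$. So polynomially many bits of $p$ suffice, and **Round** then uses exact rational arithmetic. ∎

## Appendix B: Proof of Theorem 3

### B.1 Prerequisites

A Smooth Label Cover instance consists of a regular graph $(V,E)$ and a map $\pi_{ev}:[h]\to[h']$ for each edge $e$ and endpoint $v$. A labeling $l:V\to[h]$ satisfies $e=(v,v')$ if $\pi_{ev}(l(v))=\pi_{ev'}(l(v'))$.

**Fact ([12], as stated in [3, Theorem 2.1]).** *For all $\zeta,\gamma>0$ there are integers $h,h'$ depending on $\zeta$ and $\gamma$, and an integer $t$ depending only on $\zeta$, such that it is NP-hard to distinguish between:*

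- *YES: some labeling satisfies every edge;*
- *NO: every labeling satisfies less than a $\zeta$ fraction of the edges.*

*This holds for instances with the following properties.*

1. *For each $v$ and labels $j\ne j'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(j)=\pi_{ev}(j')$.*
2. *Every fiber $\pi_{ev}^{-1}(i)$ has at most $t$ elements.*
3. *A set of $\delta|V|$ vertices induces at least $\delta^2|E|/2$ edges.*

We need property 3 only for $\delta$ bounded below by a constant.

Call a family of vectors $c_v\in\mathbb R^h$, $v\in V$, *consistent* if, for every edge $e=(v,v')$ and every $i\in[h']$,

$$\sum_{j\in\pi_{ev}^{-1}(i)}c_{v,j}=\sum_{j\in\pi_{ev'}^{-1}(i)}c_{v',j}. \tag{6}$$

Fix an integer $R\ge2$. Call $c\in\mathbb R^h$ *flat* if $\|c\|_\infty\le\|c\|_2/\sqrt R$.

**Lemma 3.** *For every $R$ and every $\eta\in(0,1)$, there are $\zeta,\gamma>0$ such that, in the NO case, every consistent family has fewer than $\eta|V|$ non-flat vectors.*

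*Proof.* Take $\zeta=\eta^2/(64R^2)$, then $t=t(\zeta)$, and then $\gamma=\eta^2/(4(16t^2R)^2)$. Suppose that the set $V'$ of vertices with non-flat vectors has at least $\eta|V|$ elements. For $v\in V'$, put $\tau_v=\|c_v\|_2/\sqrt R>0$ and

$$Q_v=\{j:|c_{v,j}|\ge\tau_v/2\},\qquad Q_v^+=\{j:|c_{v,j}|\ge\tau_v/(4t)\}.$$

Then $1\le|Q_v|\le4R$ and $|Q_v^+|\le16t^2R$.

By property 1 and a union bound, $\pi_{ev}$ fails to be injective on $Q_v^+$ for at most an $\eta^2/8$ fraction of the edges at $v$. Over all $v\in V'$, this affects at most $\eta^2|E|/4$ edges. By property 3, at least $\eta^2|E|/4$ edges inside $V'$ are injective in this sense at both ends.

Take such an edge $e=(v,v')$, with $\tau_v\ge\tau_{v'}$. Choose $j$ with $|c_{v,j}|>\tau_v$, and let $i=\pi_{ev}(j)$. The other labels in this fiber lie outside $Q_v^+$, so the left side of (6) has absolute value at least $3\tau_v/4$.

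On the right side, the labels outside $Q_{v'}^+$ contribute at most $\tau_{v'}/4\le\tau_v/4$ in absolute value, and at most one label lies in $Q_{v'}^+$. Hence some $j'\in\pi_{ev'}^{-1}(i)$ has $|c_{v',j'}|\ge\tau_v/2\ge\tau_{v'}/2$. So the pair $(j,j')\in Q_v\times Q_{v'}$ satisfies $e$.

Now label each $v\in V'$ independently and uniformly from $Q_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $(\eta^2/4)/(4R)^2=\zeta$. This contradicts the NO case. ∎

Let $\Omega=[R]^H$, where $H\ge h$, with the uniform probability measure. For functions on $\Omega$ we write $\|x\|_\Omega^2=\mathbb E\,x^2$. The functions

$$\chi_j(y)=\frac{R\,\mathbf 1[y_j=1]-1}{\sqrt{R-1}},\qquad j\in[h],$$

are independent. Each has mean 0 and variance 1, and satisfies $|\chi_j|\le\sqrt R$.

**Lemma 4.** *Let $z=c_0+\sum_jc_j\chi_j$, where $c_0\in\mathbb R$ and $c=(c_1,\dots,c_h)$ is flat. If the support of $x$ has measure at most $1/36$, then $\|x-z\|_\Omega^2\ge\|x\|_\Omega^2/2$.*

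*Proof.* Put $\sigma=\|c\|_2$ and $Y=z-c_0$. Each summand of $Y$ is bounded by $\sigma$ in absolute value. By independence, $|\mathbb EY^3|\le\sigma^3$ and $\mathbb EY^4\le4\sigma^4$. Therefore

$$\mathbb Ez^4\le c_0^4+6c_0^2\sigma^2+4|c_0|\sigma^3+4\sigma^4\le9(c_0^2+\sigma^2)^2=9\|z\|_\Omega^4 .$$

By Cauchy–Schwarz, $\mathbb E[z^2\mathbf 1_{\operatorname{supp}x}]\le\frac16\cdot3\|z\|_\Omega^2$. Hence $\mathbb E[xz]\le\|x\|_\Omega\|z\|_\Omega/\sqrt2$, and

$$\|x-z\|_\Omega^2\ge\tfrac12\|x\|_\Omega^2+\big(\|x\|_\Omega/\sqrt2-\|z\|_\Omega\big)^2.\qquad∎$$

### B.2 Main Proof

**Parameters.** The following constants depend only on $\kappa$:

$$\alpha=\min\{\kappa/500,\ (\kappa/500)^{1/3}\},\qquad \omega=1+\alpha,\qquad L=2(\omega^2-1),$$

$$R=\lceil72\omega\rceil,\qquad b=\kappa-\frac{L^2}{1+L},\qquad \nu=\frac b{R^2}.$$

We have

$$L\omega=2\alpha(2+\alpha)(1+\alpha)\le12\max\{\alpha,\alpha^3\}=0.024\kappa .$$

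So $b\ge\kappa-L\ge0.976\kappa$. Since $R\le73\omega$, it follows that $LR/(2b)<1$. Consequently

$$\frac{L+2b\omega/R}{L+2b/R}=1+\frac{\alpha}{1+LR/(2b)}>1+\frac\alpha2\ge1+\min\Big\{\frac\kappa{1000},\frac{\kappa^{1/3}}{16}\Big\}. \tag{7}$$

We will choose a small constant $\eta$. Lemma 3 then fixes $\zeta$, $\gamma$ and $h$. Last, we choose a large constant $H\ge h$. Write $M=|\Omega|=R^H$ and $N=M|V|$.

**The data set.** View $x\in\mathbb R^{V\times\Omega}$ as a family of functions $x_v$ on $\Omega$. Let $Z$ be the subspace of all $z$ of the form

$$z_v=c_{v,0}+\sum_{j\in[h]}c_{v,j}\chi_j,$$

where the constants $c_{v,0}$ are arbitrary and the family $(c_v)$ is consistent. Then $\dim Z\le(h+1)N/M$. Let $P$ be the orthogonal projector onto $Z^\perp$.

The data lie in $\mathbb R^V\oplus\mathbb R^{V\times\Omega}$, with the standard Euclidean norm. They consist of:

- $N$ *candidates* $a_{v,y}=\big(M^{-1/4}e_v,\ \sqrt L\,Pe_{v,y}\big)$, one for each $(v,y)\in V\times\Omega$;
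- $N^4$ *copies* of $\bar a/N^2$, where $\bar a=\big(\sqrt\nu\,M^{3/4}\mathbf 1,\ 0\big)$.

Together the copies cost as much to reconstruct as the single vector $\bar a$. Each one is too short to be a useful exemplar.

For a set $T$ of candidates, let $r(T)=\bar a^\top C_T\bar a$. Write the regression coefficients as $\sqrt\nu\,x$, and put $z=x-Px\in Z$. Then

$$r(T)=\nu N\min_{\operatorname{supp}x\subseteq T}\ \frac1{|V|}\sum_v\mathcal E_v, \tag{8}$$

where

$$\mathcal E_v=\sqrt M\,(1-\mathbb Ex_v)^2+\|x_v\|_\Omega^2+L\|x_v-z_v\|_\Omega^2 .$$

**Claim 1.** *In the YES case, $\phi^*/N\le L+2b/R+M^{-1/2}$.*

*Proof.* Let $l$ satisfy every edge. Select $T=\{(v,y):y_{l(v)}=1\}$, which has $N/R$ elements. The vector $x=R\mathbf 1_T$ has $x_v=1+\sqrt{R-1}\,\chi_{l(v)}$, so it lies in $Z$. It gives $\mathcal E_v=R$ for every $v$. Hence the copies cost $r(T)\le\nu NR=Nb/R$ in total.

Each candidate has squared norm at most $L+M^{-1/2}$, and costs at most this much to reconstruct. A selected candidate can be regressed on itself, at cost at most $L/(1+L)+M^{-1/2}$. Therefore

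$$\frac{\psi(T)}N\le\frac\kappa R+\frac bR+L-\frac1R\cdot\frac{L^2}{1+L}+M^{-1/2}=L+\frac{2b}R+M^{-1/2}.\qquad∎$$

**Claim 2.** *In the NO case,*

$$\frac{\phi^*}N\ge L+(1-\eta)\frac{2b\omega}R-\frac{b\omega^2}{\sqrt M}-\frac{L(h+1)+\nu^2}M .$$

*Proof.* Let $S$ consist of a set $T$ of candidates and $J$ copies. If $J>N$, then $\psi(S)/N>\kappa$. This suffices, because $L+2b\omega/R\le0.024\kappa+\kappa/36<\kappa$. So assume $J\le N$.

*Reconstructing the copies.* Taking $x=0$ in (8) gives $r(T)\le\nu N\sqrt M$. By Sherman–Morrison, and since $M\le N$, the copies cost

$$\bar a^\top C_S\bar a=\frac{r(T)}{1+r(T)J/N^4}\ge r(T)-\frac{r(T)^2J}{N^4}\ge r(T)-\nu^2 .$$

*Reconstructing the candidates.* Deleting the coordinates in $\mathbb R^V$ can only lower each ridge cost, and it turns the copies into zero vectors. So the candidates cost at least

$$L\operatorname{tr}\big[P\,(I+LP\operatorname{diag}(\mathbf 1_T)P)^{-1}P\big].$$

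On $Z^\perp$, the operator $P\operatorname{diag}(\mathbf 1_T)P$ has at most $|T|$ nonzero eigenvalues, each at most 1. The cost is therefore at least $L(N-\dim Z)-|T|L^2/(1+L)$.

*Summing.* Let $f_v$ be the measure of $\{y:(v,y)\in T\}$, and let $x$ attain the minimum in (8). Adding the price $\kappa|T|$ to the two bounds gives

$$\frac{\psi(S)}N\ge L-\frac{L(h+1)+\nu^2}M+\frac1{|V|}\sum_v\big(bf_v+\nu\mathcal E_v\big). \tag{9}$$

Every term in the sum is nonnegative. Since $z\in Z$, Lemma 3 shows that the coefficient vector of $z_v$ is flat for at least a $1-\eta$ fraction of the vertices. It is enough to show that each such vertex satisfies

$$bf_v+\nu\mathcal E_v\ge\frac{2b\omega}R-\frac{b\omega^2}{\sqrt M}. \tag{10}$$

If $f_v>1/36$, then (10) follows from $R\ge72\omega$.

If $0<f_v\le1/36$, we use Lemma 4, the identity $1+L/2=\omega^2$, and the bound $\|x_v\|_\Omega^2\ge(\mathbb Ex_v)^2/f_v$. With $f'=f_v+\omega^2/\sqrt M$, they give

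$$\mathcal E_v\ge\min_{\beta\in\mathbb R}\Big[\sqrt M(1-\beta)^2+\frac{\omega^2\beta^2}{f_v}\Big]=\frac{\omega^2}{f'} .$$

The bound $\mathcal E_v\ge\omega^2/f'$ also holds if $f_v=0$, since then $x_v=0$. In both cases,

$$bf_v+\nu\mathcal E_v\ge b\Big(f'+\frac{\omega^2}{R^2f'}\Big)-\frac{b\omega^2}{\sqrt M},$$

and the AM–GM inequality gives (10). ∎

**Conclusion of the proof.** Choose $\eta$ small and then $H$ large. By (7), the ratio of the bounds in Claims 2 and 1 then exceeds the ratio in Theorem 3 by a positive constant. All these choices depend only on $\kappa$, so the data set has polynomial size.

The subspace $Z$ is rational, so $P$ can be computed exactly in polynomial time. Only the fixed scalars $M^{-1/4}$, $\sqrt L$ and $\sqrt\nu M^{3/4}$ may be irrational. Since $\|C_S\|\le1$, the resolvent identity shows that $\operatorname{tr}\Sigma_S$ is locally Lipschitz in $A$, uniformly in $S$, with a constant polynomial in $N$. Approximating the three scalars to $O(\log N)$ bits therefore changes every cost by at most $1/N$. For large $H$, this preserves the gap. ∎

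## Appendix C: Proof of Theorem 4

If $\operatorname{tr}K\le\kappa$, the empty set is optimal, and the guarantees follow from Theorem 1. Otherwise $\kappa\le\phi^*\le\operatorname{tr}K$, so $k\ge1$.

### C.1 Prerequisites

**Lemma 5.** *Step 2 of Algorithm 1 takes $O((1+\kappa)k\Lambda)$ iterations and ends with $\psi(u)=O((1+\kappa)\Lambda\phi^*)$.*

*Proof.* Call an iteration *heavy* if the selected point has $\ell_i>1+2\kappa$, and *light* otherwise.

Let $B$ be the set of points selected in heavy iterations. Adding only these points, in the same order, can only increase their values $\ell_i$. The matrix determinant lemma therefore gives $\det(I+K_{BB})\ge(2+2\kappa)^{|B|}$.

Let $r$ be the number of eigenvalues of $K$ above $\kappa$. By (2), $r\le k$. Eigenvalue interlacing and AM–GM give

$$2^{|B|}\le\prod_{j\le|B|}\frac{1+\mu_j}{1+\kappa}\le\prod_{j\le r}\frac{\mu_j}\kappa\le\Big(\frac{\operatorname{tr}K}{\kappa r}\Big)^r\le e^{k\Lambda}.$$

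The power is read as 1 if $r=0$. The last step uses that $x\ln(e\operatorname{tr}K/(\kappa x))$ increases on $(0,\operatorname{tr}K/\kappa]$. So there are $O(k\Lambda)$ heavy iterations.

Now let $S$ be the current set and $S^*$ an optimal set. Monotonicity and convexity give

$$\operatorname{tr}\Sigma_S-\phi^*\le\operatorname{tr}\Sigma_S-\operatorname{tr}\Sigma_{S\cup S^*}\le\sum_{j\in S^*\setminus S}g_j. \tag{11}$$

The sum has at most $k$ terms. By (3), a light iteration therefore lowers $\operatorname{tr}\Sigma_S$ by at least

$$\frac{g_i}{2+2\kappa}\ge\max\Big\{2\kappa,\ \frac{\operatorname{tr}\Sigma_S-\phi^*}{2(1+\kappa)k}\Big\}.$$

After $\lceil2(1+\kappa)k\Lambda\rceil$ light iterations we have $\operatorname{tr}\Sigma_S\le2\phi^*$. At most $k$ more can follow.

At termination, (11) gives $\operatorname{tr}\Sigma_S\le(5+4\kappa)\phi^*$. Adding $\kappa|S|$ proves the bound on $\psi$. ∎

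Call an iteration of Step 3 *short* if it starts from a fractional $u_i$ and is clipped. Call all other iterations *regular*. Put $\sigma=\max_i\sigma_i$, $x=\min\{1,\sigma/\kappa\}$ and $c=\min\{\kappa,\sqrt\kappa\}/9$.

**Lemma 6.** *At any time, the number of short iterations so far is at most the number of regular ones. Each regular iteration lowers $\psi$ by at least $cx^2$.*

*Proof.* Step 3 starts with no fractional coordinates. A short iteration removes one, and a regular iteration creates at most one. This proves the first assertion.

Let $y=\sqrt{g_i/\kappa}$, so that $x=\min\{1,|y^2-1|\}$. By (3) and $\ell_i\le\sqrt{g_i}$, an unclipped step lowers $\psi$ by

$$\frac{\kappa(y-1)^2}{\ell_i}\ge\sqrt\kappa\,\frac{(y-1)^2}y\ge\frac{\sqrt\kappa\,x^2}9 .$$

For $y\le\sqrt2$, the last inequality holds because $y(y+1)^2<9$. For larger $y$, it holds because $(y-1)^2/y$ is increasing.

A clipped step from 0 to 1 has $1+\ell_i\le y$. It gains $g_i/(1+\ell_i)-\kappa\ge\kappa(y-1)\ge\kappa x/3$.

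A clipped step from 1 to 0 has $y\le1-\ell_i$. It gains $\kappa-g_i/(1-\ell_i)\ge\kappa(1-y)\ge\kappa x/2$. ∎

### C.2 Main Proof

Let $u^*$ minimize $\psi$, and put $\Delta=\psi(u)-\psi^*$. By convexity,

$$\Delta\le\sum_i(\kappa-g_i)(u_i-u_i^*)\le\sigma\|u-u^*\|_1\le\frac\sigma\kappa\,(\Delta+2\psi^*). \tag{12}$$

When Step 3 stops, $\sigma/\kappa\le\varepsilon/3$, so $\Delta\le\varepsilon\psi^*$. Theorems 1 and 2, with (2), then give the stated cost bounds.

While Step 3 runs, $\Delta$ never increases. By (12) and the loop condition,

$$x\ge\max\Big\{\frac\varepsilon3,\ \frac{\Delta}{\Delta+2\psi^*}\Big\}.$$

We count the regular iterations in three ranges, using Lemma 6.

- While $\Delta>\psi^*$, each gains at least $c/9$. By Lemma 5, there are $O((1+\kappa)\Lambda\phi^*/c)$ of these.
- While $\varepsilon\psi^*<\Delta\le\psi^*$, each gains at least $c\Delta^2/(3\psi^*)^2$, and so raises $1/\Delta$ by at least $c/(3\psi^*)^2$. There are at most $1+9\psi^*/(c\varepsilon)$ of these.
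- Once $\Delta\le\varepsilon\psi^*$, each gains at least $c\varepsilon^2/9$. There are at most $9\psi^*/(c\varepsilon)$ of these.

Since $\psi^*/c\le\phi^*/c=9k\max\{1,\sqrt\kappa\}$, Steps 2 and 3 satisfy the claimed iteration bound.

The support of $u$ is no larger than the number of iterations performed, and $F(0)=G(0)=0$. For $p=F(u)$ or $p=G(u)$, building $\Sigma_p$ from $K$ and running **Round** therefore take $O(|\operatorname{supp}u|)$ updates of the form (3). Each update, together with the evaluation of $\Phi$ and of all $g_i$, takes $O(n^2)$ operations. Only a constant number of $n\times n$ matrices are stored. ∎
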